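# Signed Sketching Method for Sublinear-Time Combinatorial Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that global structures of a graphical model on $d$ variables can be tested in less time than it takes to read one sample. We consider Gaussian models and finite-alphabet pairwise Markov random fields with bounded degree, bounded parameters and a fixed minimal signal. For any algorithm making $q$ local queries to the unknown graph, we estimate its mean output from $O(\log d)$ samples in time $\widetilde O(d^{1-c/q})$. No correlation decay is assumed. Hence connectivity, planarity, and every other property with a constant-time tester for bounded-degree graphs can be tested in time $d^{1-\Omega(1)}$. The method replaces each neighborhood, which is too expensive to find, by a signed combination of guesses that is correct on average. We also prove lower bounds. The optimal time for connectivity with gap $\epsilon$ is $d^{1-\Theta(\epsilon)}$, bipartiteness requires linear time, and the assumption on the minimal signal cannot be removed.

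## 1 Introduction

Many questions about a high dimensional graphical model concern the shape of its graph, such as whether it is connected or contains cliques. Neykov, Lu and Liu [21] developed statistical tests for such hypotheses. Sun, Lu and Liu [23] asked how much computation can be saved when the null and the alternative are separated by a gap $\epsilon$. Their connectivity test runs the Goldreich–Ron tester [12] and answers each of its queries by a node-wise regression. With $n$ samples, this takes time $\widetilde O(nd\min\{n,d\}/\epsilon)$. The original tester runs in time independent of $d$, so it is natural to ask whether the factor $d$ is necessary.

Two obstacles suggest that it is. First, finding one neighbor of a given vertex requires reading $\Omega(d)$ variables, since that neighbor could be anywhere. Second, the marginal law of a subset of the variables does not reveal the subgraph induced on it, because the omitted variables create new dependencies. Existing methods do not overcome both obstacles. Greedy structure learning [4, 14] spends $\widetilde O(d)$ time per neighborhood. Covariance-query methods [20, 7] learn or test tree-like graphs at a cost that is subquadratic but at least linear. Burova et al. [5] obtain sublinear query bounds for some properties of trees, such as a large diameter, using exact covariances between distant vertices. Subgraph sampling estimators [10, 15, 16] and query-to-sample transformations [9, 6] need only a small fraction of the input, but they observe that fraction directly.

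In this paper we remove the linear barrier for every constant-time graph tester. To our knowledge, these are the first sublinear-time tests of such properties from samples of a general sparse graphical model. We run forward selection on a small random pool of variables. It usually stops too early, and there is no way to recognize when it has. We cancel these failures by negative weights, taken from the steps at which the pool contains exactly one candidate. An information bound limits the number of steps, and hence the weights, even when correlations do not decay. Many runs then share the same pools, so that each pool is read only once. The information bound comes from [4, 14], the use of singletons to account for unseen items goes back to Good [13], and our table of short signatures is a device from nearest neighbor search [17]. The recursive signed correction, and its analysis with shared pools, are the new ingredients.

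We also determine the trade-off between gap and computation raised in [23]: for connectivity, the optimal exponent of $d$ is $1-\Theta(\epsilon)$. Two further lower bounds show that no polynomial saving is possible for colorability, or uniformly over vanishing signals. Our results concern asymptotic complexity. The constant $c$ that we obtain is very small, and we make no claim of practical speedups.

## 2 Combinatorial Inference via Signed Sketching

This section defines the models and then builds the algorithm in three steps.

Let $G=(V,E)$ have vertex set $V=[d]$ and maximal degree at most $s$, and let $\partial i$ be the set of neighbors of $i$. The Gaussian class $\mathcal M_{\rm G}(s,\beta,C)$ consists of the laws $\mathcal N_d(0,\Sigma)$ for which the off-diagonal support of $\Theta=\Sigma^{-1}$ is such a graph and

$$\max_j \Sigma_{jj}\le C,\qquad \max_j\Theta_{jj}\le C,\qquad \min_{jk\in E}|\Theta_{jk}|\ge\beta. \tag{2.1}$$

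For a suitable $C$, it contains every model in the parameter space of [23] with minimal signal $\beta$. It also allows $\lambda_{\max}(\Sigma)$ to diverge.

The discrete class $\mathcal M_{\rm D}(s,\beta,C)$ consists of the laws

$$\mathbb P(x)\propto\exp\Big\{\sum_{j\in V}\theta_j(x_j)+\sum_{jk\in E}\theta_{jk}(x_j,x_k)\Big\} \tag{2.2}$$

over a fixed finite alphabet $\mathcal Y$. All potentials are bounded by $C$ in absolute value, and every edge satisfies

$$\max_{a,a',b,b'}|\theta_{jk}(a,b)-\theta_{jk}(a',b)-\theta_{jk}(a,b')+\theta_{jk}(a',b')|\ge\beta .$$

This covers Ising and Potts models at any fixed temperature.

The class is known. Unless stated otherwise, constants depend only on the class, and $d$ is sufficiently large. The data form an $n\times d$ matrix with i.i.d. rows. Reading an entry, performing an arithmetic operation and drawing a standard random variate each take unit time.

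We use the bounded-degree distance $\mathrm{dist}(G,G')=2|E\triangle E'|/(sd)$. A graph is $\epsilon$-far from a property if it is at distance at least $\epsilon$ from every graph on $V$ that has the property and maximal degree at most $s$.

Write $I(i,j\mid S)$ for the conditional mutual information $I(X_i;X_j\mid X_S)$. Put $Y_j=X_j$ in the discrete case. In the Gaussian case put $Y_j=\mathrm{sign}(X_j)$ and $\mathcal Y=\{\pm1\}$. The algorithm uses the model only through the following lemma.

**Lemma 2.1.** For either class there are $\tau>0$, an integer $L\ge1$ and polynomials $\Psi_0,\dots,\Psi_L$ such that, for every model, every $i$ and every $S\subseteq V\setminus\{i\}$:

(a) $I(X_i;X_{V\setminus\{i\}})\le L\tau$.

(b) If $\partial i\subseteq S$, then $I(i,j\mid S)=0$ for all $j\notin S\cup\{i\}$.

(c) If $\partial i\not\subseteq S$, then $I(i,j\mid S)\ge5\tau$ for some $j\in\partial i\setminus S$.

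(d) If $|S|\le L$ and $j\notin S\cup\{i\}$, then $|\Psi_{|S|}(\mathrm{Law}(Y_i,Y_j,Y_S))-I(i,j\mid S)|\le\tau/2$.

Statements like (a)–(c) underlie [4, 14], and a proof is given in the supplement. We use $n=\lceil C_1\log d\rceil$ rows, for a large constant $C_1$. Let $\widehat I(i,j\mid S)$ be the value of $\Psi_{|S|}$ at the empirical law of $(Y_i,Y_j,Y_S)$.

### 2.1 Signed Neighborhood Sketch

Fix $p\in(0,1)$. A *stage* consists of two independent random objects:

- a *pool* $R\subseteq V$, which contains each vertex independently with probability $p$;
- a list of $b=\lfloor\log d/(4\log|\mathcal Y|)\rfloor$ rows, drawn uniformly with replacement from the $n$ rows.

Let $\widetilde I$ be the analogue of $\widehat I$ computed from these $b$ rows. Define the *candidate set* of the stage and the *pruned set* by

$$A(i,S)=\{j\notin S\cup\{i\}:\ \widetilde I(i,j\mid S)\ge3\tau,\ \widehat I(i,j\mid S)>2\tau\},$$

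$$T(i,S)=\{j\in S:\ \widehat I(i,j\mid S\setminus\{j\})>2\tau\}.$$

The set $A(i,S)$ does not depend on the pool, and it is never listed in full.

Suppose that $S$ misses a neighbor of $i$. Then $A=A(i,S)$ typically contains a true neighbor. Let $j^*$ be the smallest one. Forward selection within the pool stops too early if $A\cap R=\emptyset$. Whatever the size of $A$,

$$\mathbb P(A\cap R=\emptyset)=\frac{1-p}{p}\,\mathbb P(A\cap R=\{j^*\}). \tag{2.3}$$

A negative weight on the second event therefore cancels the first. We do not know $j^*$, but the later stages supply a signed estimate of $\partial i$, and we apply the correction to each of its terms.

Let $\delta_T$ denote the point mass at a set $T\subseteq V$. Algorithm 1 returns a signed combination of such masses.

---
**Algorithm 1** Signed Neighborhood Sketch

1. **Input:** A vertex $i$ and independent stages $0,\dots,L-1$ with pools $R_0,\dots,R_{L-1}$. Set $S_0=\emptyset$.
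2. **Step 1 (selection):** For $t=0,1,\dots$, let $T_t=T(i,S_t)$, and let $A_t$ be the candidate set $A(i,S_t)$ of stage $t$. If $A_t\cap R_t=\emptyset$ or $t=L-1$, set $\ell=t$ and stop. Otherwise form $S_{t+1}$ by adding to $S_t$ the first element of $A_t\cap R_t$ found by Algorithm 2.
3. **Step 2 (correction):** Define linear maps on signed measures by
$$M_t\delta_T=\delta_T+\zeta_t(T)\,(\delta_{T_t}-\delta_T),$$
$$\zeta_t(T)=\mathbb 1\{A_t\cap R_t=\emptyset\}-\frac{1-p}{p}\,\mathbb 1\big\{A_t\cap R_t=\{\min(T\cap A_t)\}\big\},$$
where the last indicator is zero if $T\cap A_t=\emptyset$.
4. **Output:** $\mu_i=M_0\cdots M_{\ell-1}\delta_{T_\ell}$.
---

Each $M_t$ has $\ell_1$ operator norm at most $2/p$. Thus $\|\mu_i\|_1\le(2/p)^L$, and $\mu_i$ is supported on the sets $T_0,\dots,T_\ell$. In Step 2, the set $T\cap A_t$ is computed by scoring the at most $L$ members of $T$.

### 2.2 Fast Batch Search

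Algorithm 1 needs at most two elements of $A_t\cap R_t$. Algorithm 2 finds them for many pairs $(i,S)$ at once. The *signature* of $j$ is the word formed by the values of $Y_j$ on the $b$ rows of the stage. There are at most $d^{1/4}$ signatures, and $\widetilde I(i,j\mid S)$ depends on $j$ only through its signature.

---
**Algorithm 2** Fast Batch Search

1. **Input:** One stage and a list of requests $(i,S)$.
2. **Step 1:** Radix sort the pool into buckets by signature, keeping each bucket in order of vertex labels.
3. **Step 2:** For each request, visit the buckets in order and evaluate $\widetilde I$ once per bucket. If $\widetilde I\ge3\tau$, evaluate $\widehat I(i,j\mid S)$ for the members $j\notin S\cup\{i\}$ of that bucket. Stop as soon as two elements of $A(i,S)$ are found.
4. **Output:** The zero, one or two elements found for each request.
---

The answer to one request does not depend on the other requests.

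### 2.3 Fast Simulation of Graph Testers

A *$q$-query rule* is a procedure with a random input $\omega$, which includes $q$ independent uniform vertices $v_1,\dots,v_q$. It asks for $q$ neighborhoods in turn. Each query is made at one of $v_1,\dots,v_q$ or at a member of an earlier answer. Whatever answers it receives, the rule returns a number in $[0,1]$ within time $O(d^{1/4})$. Let $\phi(\omega)$ be its output when all answers are correct. Our target is $\bar\phi(G)=\mathbb E_\omega\phi(\omega)$.

Let $i(\omega,h)$ be the vertex queried after a sequence $h$ of answers. The constant $\kappa\in(0,1/4]$ below is given by Lemma A.1.

---
**Algorithm 3** Fast Simulation of a $q$-Query Rule

1. **Input:** The data and a $q$-query rule. Set $p=d^{-\kappa/(16qL)}$ and $m=\lceil d^{\kappa/2}\rceil$.
2. **Step 1:** Independently draw $\omega_1,\dots,\omega_m$ and stages $(u,t)$ for $1\le u\le q$ and $0\le t<L$. Write $\mu_i^u$ for the output of Algorithm 1 at $i$ with the stages $(u,\cdot)$.
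3. **Step 2:** Let $W_{q+1}(\omega,h)$ be the output of the rule on the answers $h$, and define
$$W_u(\omega,h)=\sum_T\mu^u_{i(\omega,h)}(T)\,W_{u+1}(\omega,(h,T)),\qquad W(\omega)=W_1(\omega,\emptyset).$$
Expand this recursion for all $\omega_a$ together, one stage at a time. Serve all requests of a stage by a single call to Algorithm 2.
4. **Output:** $\widehat\phi=m^{-1}\sum_{a=1}^mW(\omega_a)$.
---

**Remark 2.2.** Every column read by Algorithm 3 belongs to a pool or to a starting vertex. These are chosen independently of the data, so the other variables need not be measured at all.

## 3 Statistical and Computational Properties

We begin with the guarantee for Algorithm 3, which is our main result.

**Theorem 3.1.** For each class $\mathcal M_{\rm G}(s,\beta,C)$ or $\mathcal M_{\rm D}(s,\beta,C)$ there is $c>0$ with the following property. For every model in the class and every $q$-query rule with $1\le q\le c\log d$, Algorithm 3 uses $O(\log d)$ samples, runs in expected time

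$$O\big(d^{1-c/q}\log^2d\big),$$

and satisfies

$$\mathbb P\big(|\widehat\phi-\bar\phi(G)|>d^{-c}\big)=O(d^{-c}).$$

For example, the number of edges, the number of vertices of each degree and the number of cliques of each size can be estimated within $O(d^{1-c})$ in time $d^{1-\Omega(1)}$. Each is a sum over vertices of a bounded quantity found with at most $s+1$ queries. The theorem also transfers the testers of the bounded-degree model [12], which query adjacency lists and are correct with probability at least $2/3$.

**Corollary 3.2.** Suppose that an isomorphism-invariant property has an $\epsilon$-tester in the bounded-degree model with a constant number $q$ of queries and running time $O(d^{1/4})$. Then, in either class, having the property can be tested against being $\epsilon$-far from it with $O(\log d)$ samples and expected time $O(d^{1-c/q}\log^2d)$. Both error probabilities are $O(d^{-c})$.

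This applies to $k$-edge-connectivity, cycle-freeness and the absence of $k$-cliques [12], as well as planarity and every other minor-closed property [2].

We next turn to optimality. Say that a problem *requires more than $Q$ columns* if every test that reads at most $Q$ adaptively chosen columns has worst-case type-I and type-II errors summing to at least $0.9$, however large $n$ is. By Markov's inequality, a test whose errors sum to at most $1/2$ then has worst-case expected time at least $Q/5$.

Consider the connectivity problem of [23]:

$$H_0:\ G\text{ is }\epsilon\text{-far from connected},\qquad H_1:\ G\text{ is connected}.$$

**Theorem 3.3.** Let $s\ge2$ and $C_2/\log d\le\epsilon\le1/(6s)$, where $C_2$ is a large constant.

(i) In either class, connectivity can be tested with $O(\log d)$ samples in expected time $O(d^{1-cs\epsilon/9}\log^2d)$, with type-I error $O(d^{-c})$ and power $1-O(d^{-c})$.

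(ii) If $s\ge4$, $\beta\le1/8$, $C\ge2$ and $d$ is even, then testing connectivity in $\mathcal M_{\rm G}(s,\beta,C)$ requires more than $c_0d^{1-3s\epsilon}$ columns, where $c_0>0$ is an absolute constant.

For such a Gaussian class, the optimal time is therefore $d^{1-\Theta(\epsilon)}$ up to logarithmic factors. Part (ii) also shows that the order $1/q$ of the saving in Theorem 3.1 cannot be improved.

Colorability behaves differently.

**Theorem 3.4.** For every $K\ge2$ there are $s$, $\beta>0$ and $c_K>0$ such that the following holds for infinitely many $d$. In $\mathcal M_{\rm G}(s,\beta,2)$, testing

$$H_0:\ G\text{ is bipartite},\qquad H_1:\ G\text{ is }\tfrac1{2K}\text{-far from }K\text{-colorable}$$

requires more than $c_Kd$ columns.

For 3-colorability, a linear lower bound is known even with direct access to the graph [3]. Bipartiteness, however, needs only $\widetilde O(\sqrt d)$ direct queries [11], so a sublinear graph tester need not have a sublinear statistical counterpart. Theorem 3.4 does not conflict with the colorability test of [23], which first estimates the whole precision matrix and normalizes distances by $d^2$.

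Finally, the exponent must depend on the minimal signal.

**Theorem 3.5.** For every integer $k\ge2$ there is $\beta>0$ such that, for infinitely many $d$, testing connectivity in $\mathcal M_{\rm G}(6,\beta,48)$ with the fixed gap $\epsilon=1/45$ requires more than $d^{1-1/k}$ columns.

All models in our lower bounds are sparse and well conditioned, so they lie in parameter spaces of the form used in [23]. In particular, suppose that one assumes only $\beta\gtrsim\sqrt{\log d/n}$, with $n/\log d\to\infty$. Then Theorem 3.5 shows that the factor $d$ in the running time of [23] cannot be replaced by any smaller power of $d$.

## References

[1] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[2] I. Benjamini, O. Schramm and A. Shapira. Every minor-closed property of sparse graphs is testable. *Advances in Mathematics*, 2010.

[3] A. Bogdanov, K. Obata and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.

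[4] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[5] S. Burova, F. Calvillo, G. Lugosi and P. Zwiernik. Testing properties of trees in graphical models with covariance queries. arXiv:2605.15996, 2026.

[6] M. Dall'Agnol, T. Gur and O. Lachish. A structural theorem for local algorithms with applications to coding, testing, and privacy. *SODA*, 2021.

[7] L. Devroye, G. Lugosi and P. Zwiernik. Property testing in graphical models: testing small separation numbers. arXiv:2405.10412, 2024.

[8] R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *American Mathematical Society Translations*, 1996.

[9] E. Fischer, O. Lachish and Y. Vasudev. Trading query complexity for sample-based testing and multi-testing scalability. *FOCS*, 2015.

[10] O. Frank. Estimation of the number of connected components in a graph by using a sampled subgraph. *Scandinavian Journal of Statistics*, 1978.

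[11] O. Goldreich and D. Ron. A sublinear bipartiteness tester for bounded degree graphs. *Combinatorica*, 1999.

[12] O. Goldreich and D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.

[13] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.

[14] L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*, 2017.

[15] J. M. Klusowski and Y. Wu. Counting motifs with graph sampling. arXiv:1802.07773, 2018.

[16] J. M. Klusowski and Y. Wu. Estimating the number of connected components in a graph via subgraph sampling. arXiv:1801.04339, 2018.

[17] E. Kushilevitz, R. Ostrovsky and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 2000.

[18] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 1960.

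[19] A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

[20] G. Lugosi, J. Truszkowski, V. Velona and P. Zwiernik. Learning partial correlation graphs and graphical models by covariance queries. *Journal of Machine Learning Research*, 2021.

[21] M. Neykov, J. Lu and H. Liu. Combinatorial inference for graphical models. *Annals of Statistics*, 2019.

[22] V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 2017.

[23] W. W. Sun, J. Lu and H. Liu. Sketching method for large scale combinatorial inference. *NeurIPS*, 2018.

# Supplement

Section A proves Lemma 2.1 and three auxiliary lemmas. Sections B–F prove the results of Section 3 in order.

## A Auxiliary Lemmas

**Proof of Lemma 2.1.** Part (b) is the Markov property. For (a) and (c), it suffices to bound $I(X_i;X_{V\setminus\{i\}})$ above and $\max_{j\in J}I(i,j\mid S)$ below by positive constants, where $J=\partial i\setminus S\ne\emptyset$. We then choose $\tau$, and after it $L$.

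*Gaussian case.* We have $I(X_i;X_{V\setminus\{i\}})=\frac12\log(\Sigma_{ii}\Theta_{ii})\le\log C$. All entries of $\Theta$ are bounded by $C$, so $\Sigma\succeq\lambda I_d$ with $\lambda=1/((s+1)C)$.

Write $X_i=\sum_{j\in\partial i}a_jX_j+e$, where $e$ is independent of $X_{V\setminus\{i\}}$ and $|a_j|=|\Theta_{ij}|/\Theta_{ii}\ge\beta/C$. The Schur complement $\Gamma=\mathrm{Cov}(X_J\mid X_S)$ has least eigenvalue at least $\lambda$. Therefore

$$\|\mathrm{Cov}(X_J,X_i\mid X_S)\|_2=\|\Gamma a_J\|_2\ge\lambda\beta\sqrt{|J|}/C.$$

Conditional variances are at most $C$, so some $j\in J$ has partial correlation $|\rho|\ge\lambda\beta/C^2$ with $i$ given $S$. For this $j$,

$$I(i,j\mid S)=-\tfrac12\log(1-\rho^2)\ge\lambda^2\beta^2/(2C^4).$$

*Discrete case.* Here $I(X_i;X_{V\setminus\{i\}})\le\log|\mathcal Y|$. Fix $x_S$ and let $\nu$ be the conditional law of $(X_i,X_J)$. Every single-site conditional probability is at least $\eta=e^{-2(s+1)C}/|\mathcal Y|$, so every atom of $\nu$ is at least $\eta^{s+1}$. By the Markov property, for some functions $f$ and $g$,

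$$\log\frac{\nu(x_i,x_J)}{\nu_i(x_i)\nu_J(x_J)}=f(x_i)+g(x_J)+\sum_{j\in J}\theta_{ij}(x_i,x_j). \tag{A.1}$$

Thus some log odds ratio between $X_i$ and $X_J$ has absolute value at least $\beta$. The laws with these two properties form a compact set on which $X_i$ and $X_J$ are never independent. Hence $I_\nu(X_i;X_J)\ge\iota$ for a constant $\iota>0$.

Integrate (A.1) against $\nu-\nu_i\otimes\nu_J$. The left side becomes a symmetrized Kullback–Leibler divergence, which is at least $I_\nu(X_i;X_J)$. The terms $f$ and $g$ vanish. By Pinsker's inequality,

$$\iota\le C\sum_{j\in J}\|\nu_{ij}-\nu_i\otimes\nu_j\|_1\le C\sum_{j\in J}\sqrt{2I_\nu(X_i;X_j)}.$$

Averaging over $x_S$ and applying Jensen's inequality gives $\max_{j\in J}I(i,j\mid S)\ge\iota^2/(2C^2s^2)$.

*Part (d).* In the discrete case, $I(i,j\mid S)$ is a continuous function of $\mathrm{Law}(Y_i,Y_j,Y_S)$ on the simplex. In the Gaussian case it is a continuous function of the correlation matrix, which ranges over the compact set of correlation matrices with least eigenvalue at least $\lambda/C$. On this set the map to the law of the signs is continuous. It is also injective, since $\mathrm{corr}(X_j,X_k)=\sin(\frac\pi2\mathbb EY_jY_k)$. In both cases we have a continuous function on a compact set of laws, and the Stone–Weierstrass theorem supplies $\Psi_{|S|}$. ∎

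The next lemma controls the two empirical scores.

**Lemma A.1.** There are constants $C_1$ and $\kappa\in(0,1/4]$ such that:

(i) With probability at least $1-1/d$, all triples $(i,j,S)$ with $|S|\le L$ satisfy $|\widehat I(i,j\mid S)-I(i,j\mid S)|\le\tau$. Call this event $\mathcal E$.

(ii) For any fixed data matrix and any fixed such triple, the rows of a stage satisfy
$$\mathbb P\big(|\widetilde I(i,j\mid S)-\widehat I(i,j\mid S)|\ge\tau\big)\le d^{-\kappa}.$$

**Proof.** The polynomials $\Psi_0,\dots,\Psi_L$ are Lipschitz on their simplices. By Hoeffding's inequality, replacing a law by the empirical law of $k$ independent draws changes their value by $\tau/2$ or more with probability at most $C'e^{-c'k}$. For (i), take $k=n$, use Lemma 2.1(d), and take a union bound over at most $(L+1)d^{L+2}$ triples. For (ii), take $k=b$, with draws from the empirical law of the $n$ rows. ∎

The remaining two lemmas serve the lower bounds. Matching subgraph counts is the method of Klusowski and Wu [15, 16]. We need a version that applies to large connected graphs. Its proof combines the induction of Dobrushin [8] and the Taylor expansion argument of [1, 22] in a convolution algebra, as in [18].

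**Lemma A.2.** Let $H$ and $H'$ be vertex-colored graphs with $N$ vertices and maximal degree at most $r$, where $r\ge1$. Suppose they contain equally many induced copies of each connected colored graph with fewer than $k$ vertices.

Let each vertex carry a random block of data. Suppose that the joint law of the blocks at any sequence of distinct vertices is determined by the ordered colored subgraph induced on them, in the same way for $H$ and $H'$. Present the blocks in uniformly random order.

There is $\gamma_r>0$, depending only on $r$, such that any test of $H$ against $H'$ that adaptively opens at most $\gamma_rN^{1-1/k}$ blocks has errors summing to at least $0.9$.

**Proof.** Put $\lambda_0=(3r^22^{r+1})^{-1}$ and $\gamma_r=\lambda_0/100$. Let $Q$ be an integer with $1\le Q\le\gamma_rN^{1-1/k}$.

*Reduction to vertex sampling.* The unopened blocks are always in uniformly random order, so we may assume that the test opens the first $Q$. It therefore suffices to show that $\mathrm{TV}(H_Q,H'_Q)\le0.1$, where $H_Q$ is the ordered subgraph induced on $Q$ random distinct vertices.

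Let $P_H$ be the law of the isomorphism class of the subgraph obtained by keeping each vertex independently with probability $\rho=2Q/N$. The number of kept vertices has the same law for $H$ and $H'$. Its median is $2Q$, so it is at least $Q$ with probability at least $1/2$. On that event, choosing $Q$ kept vertices in random order produces $H_Q$. Hence

$$\mathrm{TV}(H_Q,H_Q')\le\|P_H-P_{H'}\|_1. \tag{A.2}$$

*Disconnected counts.* Let $F=F_1\sqcup F_2$ have fewer than $k$ vertices. The product of the counts of $F_1$ and $F_2$ counts pairs of vertex sets. Group these pairs by the graph induced on their union. The product becomes a positive multiple of the count of $F$, plus a combination of counts of graphs that have fewer vertices than $F$, or equally many vertices and more edges. The coefficients do not depend on the host graph. By induction, $H$ and $H'$ have equal counts of all graphs with fewer than $k$ vertices.

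*A generating function.* Consider the commutative Banach algebra of absolutely summable complex combinations of isomorphism classes $[F]$ of colored graphs. The norm is $\ell_1$ and the product is disjoint union. For $U\subseteq V(H)$, put

$$Z_U(\lambda)=\sum_{S\subseteq U}\lambda^{|S|}\,[H[S]].$$

We claim that for $|\lambda|\le\lambda_0$ and $v\in U$,

$$Z_U=Z_{U\setminus\{v\}}(1+x_{U,v}),\qquad\|x_{U,v}\|\le1/2. \tag{A.3}$$

Use induction on $|U|$. The induction hypothesis makes $Z_{U\setminus\{v\}}$ invertible. Splitting according to the component $T$ of $v$ in $H[S]$ gives

$$x_{U,v}=\sum_{\substack{v\in T\subseteq U\\ H[T]\text{ connected}}}\lambda^{|T|}\,[H[T]]\;Z_{U\setminus\overline T}\,Z_{U\setminus\{v\}}^{-1},$$

where $\overline T$ consists of $T$ and its neighbors. By induction, the last ratio is a product of at most $(r+1)|T|$ factors $(1+x)^{-1}$, each of norm at most $2$. There are at most $r^{2t}$ connected sets of size $t$ containing $v$, since each is traced by a walk around a spanning tree. Therefore $\|x_{U,v}\|\le\sum_{t\ge1}3^{-t}=1/2$, which proves (A.3).

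*Comparison.* Remove the vertices one at a time and add the logarithms of the factors in (A.3). This gives $Z_{V(H)}=\exp\Lambda_H$, where $\Lambda_H$ is holomorphic on $|\lambda|\le\lambda_0$, vanishes at $0$ and has norm at most $N$. The same holds for $H'$.

The coefficients of $Z_{V(H)}$ and $Z_{V(H')}$ agree below order $k$, and hence so do those of $\Lambda_H$ and $\Lambda_{H'}$. Take $\lambda=\rho/(1-\rho)\le4Q/N$. The Schwarz lemma gives

$$\|\Lambda_H(\lambda)-\Lambda_{H'}(\lambda)\|\le2N(\lambda/\lambda_0)^k\le2(0.04)^k\le0.08.$$

Since $P_H=(1-\rho)^NZ_{V(H)}(\lambda)$, we have $P_H=P_{H'}\exp(\Lambda_H-\Lambda_{H'})$. The right side of (A.2) is thus at most $e^{0.08}-1<0.1$. ∎

For an $r$-regular graph $H$, let $H^{(r)}$ be obtained by replacing each vertex by a block of $r$ nonadjacent vertices and each edge by a complete bipartite graph. This graph supports a model whose covariance is as sparse as its precision matrix.

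**Lemma A.3.** Let $r\ge2$. To every $r$-regular graph $H$ one can assign a random model in $\mathcal M_{\rm G}(r^2,1/(2r^2),2)$ with graph $H^{(r)}$, so that the samples of the blocks satisfy the data assumption of Lemma A.2 for every $n$.

**Proof.** Take an orthonormal basis $o_1,\dots,o_r$ of $\mathbb R^r$ whose entries all have absolute value at least $1/r$. For $r=2$, use $(1,\pm1)/\sqrt2$. For $r\ge3$, use the columns of $I_r-(2/r)\mathbf 1\mathbf 1^\top$.

At each vertex $u$, independently choose a uniform bijection $\pi_u$ from its neighbors to $[r]$, and put $w_{uv}=e_u\otimes o_{\pi_u(v)}$. As $(u,v)$ ranges over ordered adjacent pairs, these vectors form an orthonormal basis. Hence $J=\sum_{(u,v)}w_{uv}w_{vu}^\top$ is symmetric and $J^2=I_d$. Set

$$\Theta=I_d+\tfrac12J,\qquad\text{so that}\qquad\Sigma=\tfrac43\big(I_d-\tfrac12J\big).$$

The $(u,v)$ block of $J$ is $o_{\pi_u(v)}o_{\pi_v(u)}^\top$ if $u$ and $v$ are adjacent, and zero otherwise. This identifies the graph and verifies (2.1).

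The covariance of a set of blocks is determined by the induced subgraph of $H$ and the restrictions of the $\pi_u$ to it. These restrictions are independent uniform injections into $[r]$, so their law also depends only on that subgraph. ∎

## B Proof of Theorem 3.1

Choose $c\le\kappa/(16L)$ so small that $q\le c\log d$ implies $\max\{2^{qL},(s+1)^q\}\le d^{\kappa/16}$. Then

$$|W(\omega)|\le B:=(2/p)^{qL}\le d^{\kappa/8},\qquad mL^q\le d^\kappa,\qquad d^{1/2}\le pd\le d^{1-c/q}. \tag{B.1}$$

**Running time.** Fix any data matrix. Each query splits a run into at most $L$ branches, so each stage receives at most $mL^q\le d^\kappa$ requests. They are determined by the $\omega_a$ and the earlier stages, and are therefore independent of the current stage.

The pool is generated in increasing order by geometric skips. Reading and sorting its signatures takes expected time $O(pd\log d)$. Evaluating $\widetilde I$ for all requests and buckets takes time $O(d^{\kappa+1/4}\log d)$.

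Each evaluation of $\widehat I$ takes time $O(\log d)$, and at most two per request find a candidate. Every other evaluation in Algorithm 2 concerns a pool vertex with $\widetilde I\ge3\tau$ and $\widehat I\le2\tau$. By Lemma A.1(ii), the expected number of these is at most $d^\kappa\cdot pd\cdot d^{-\kappa}=pd$.

Pruning and correction cost $O(\log d)$ per request. Running the rule on all branches costs $O(qd^{\kappa+1/4})$ in total. There are $qL=O(\log d)$ stages and $\kappa\le1/4$, so the expected time is $O(pd\log^2d)$.

**Error of one sketch.** From now on, fix a data matrix in $\mathcal E$. Every $j\in A(i,S)$ satisfies $I(i,j\mid S)>\tau$. By the chain rule and Lemma 2.1(a), there cannot be $L$ successive additions of candidates. Thus $A_{L-1}=\emptyset$ whenever stage $L-1$ is reached, and Algorithm 1 always stops with $A_\ell\cap R_\ell=\emptyset$.

It follows that $M_\ell\delta_{\partial i}=\delta_{T_\ell}$, so $\mu_i=M_0\cdots M_\ell\delta_{\partial i}$. Telescoping this product gives the identity

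$$\mu_i-\delta_{\partial i}=\sum_{t=0}^{\ell}\zeta_t(\partial i)\,M_0\cdots M_{t-1}(\delta_{T_t}-\delta_{\partial i}). \tag{B.2}$$

Suppose that $\partial i\subseteq S_t$. By Lemma 2.1(b) and (c), the quantity $I(i,j\mid S_t\setminus\{j\})$ is zero for $j\in S_t\setminus\partial i$ and at least $5\tau$ for $j\in\partial i$. Hence $T_t=\partial i$, and the $t$-th term of (B.2) vanishes.

**Error of one run.** For a given $\omega$, let $h_u$ be the sequence of *correct* answers before query $u$, and let $i_u=i(\omega,h_u)$. These do not depend on the stages. Since $W_{q+1}(\omega,h_{q+1})=\phi(\omega)$, telescoping over $u$ gives

$$W(\omega)-\phi(\omega)=\sum_{u=1}^q\big\langle\mu^u_{i_u}-\delta_{\partial i_u},\,W_{u+1}(\omega,(h_u,\cdot))\big\rangle,$$

where $\langle\mu,f\rangle=\sum_T\mu(T)f(T)$. Substituting (B.2), we obtain

$$W(\omega)-\phi(\omega)=\sum_{u=1}^q\sum_{t=0}^{L-1}\zeta_{u,t}(\omega)\,g_{u,t}(\omega). \tag{B.3}$$

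Here, in the notation of the sketch that produces $\mu^u_{i_u}$,

$$\zeta_{u,t}=\zeta_t(\partial i_u),\qquad g_{u,t}=\big\langle M_0\cdots M_{t-1}(\delta_{T_t}-\delta_{\partial i_u}),\,W_{u+1}(\omega,(h_u,\cdot))\big\rangle,$$

and both are set to zero if $t>\ell$. We have $|g_{u,t}|\le2B$.

The event $\{t\le\ell\}$, the set $S_t$ and the maps $M_0,\dots,M_{t-1}$ involve only stages $(u,t')$ with $t'<t$. The function $W_{u+1}$ involves only stages $(u',t')$ with $u'>u$. Consequently, *$g_{u,t}$ does not depend on stage $(u,t)$*.

**Averaging with shared pools.** Fix $(u,t)$, condition on all other stages, and drop the indices from $\zeta_{u,t}$ and $g_{u,t}$. We bound the expectation of $|\mathbb E_\omega\zeta(\omega)g(\omega)|$ over stage $(u,t)$.

Call $\omega$ *active* if $t\le\ell$ and $\partial i_u\not\subseteq S_t$. Only active inputs contribute, and activity does not depend on the current stage. For active $\omega$, write $A_\omega=A(i_u,S_t)$.

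By Lemma 2.1(c), some $j\in\partial i_u\setminus S_t$ has $\widehat I(i_u,j\mid S_t)\ge4\tau$. By Lemma A.1(ii), this $j$ belongs to $A_\omega$ with probability at least $1-d^{-\kappa}$. If $A_\omega\cap\partial i_u=\emptyset$, then $|\zeta(\omega)|\le1$. Such inputs therefore contribute at most $2Bd^{-\kappa}$.

Now condition also on the rows of the stage, so that only the pool $R$ is random. Let $\Omega$ be the set of active inputs with $A_\omega\cap\partial i_u\ne\emptyset$. For $\omega\in\Omega$, put $j_\omega=\min(A_\omega\cap\partial i_u)$. With $\xi_j=\mathbb 1\{j\in R\}$,

$$\zeta(\omega)=\Big(1-\frac{\xi_{j_\omega}}p\Big)\prod_{j\in A_\omega\setminus\{j_\omega\}}(1-\xi_j). \tag{B.4}$$

Let $\omega,\omega'\in\Omega$. If $j_{\omega'}\notin A_\omega$, then $\xi_{j_{\omega'}}$ occurs in $\zeta(\omega)\zeta(\omega')$ only through one factor of mean zero, so the product has mean zero. In all cases, $|\zeta(\omega')|\le1/p$ and $\mathbb E_R|\zeta(\omega)|=2(1-p)^{|A_\omega|}$. Hence

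$$|\mathbb E_R\,\zeta(\omega)\zeta(\omega')|\le\frac2p\,(1-p)^{|A_\omega|}\,\mathbb 1\{j_{\omega'}\in A_\omega\}. \tag{B.5}$$

The vertex $j_{\omega'}$ is a true neighbor of a vertex queried in the correct run. It thus lies within distance $q$, in $G$, of one of the $q$ uniform starting vertices of $\omega'$. For every $j$, this gives

$$\mathbb P_{\omega'}(\omega'\in\Omega,\ j_{\omega'}=j)\le\pi:=q(s+1)^q/d.$$

Average (B.5) over independent $\omega$ and $\omega'$, and use $a(1-p)^a\le1/(ep)$ for $a\ge0$. We get

$$\mathbb E_R\big(\mathbb E_\omega[\zeta g\,\mathbb 1_\Omega]\big)^2\le4B^2\cdot\frac{2\pi}p\cdot\max_{a\ge0}a(1-p)^a\le\frac{4B^2\pi}{p^2}. \tag{B.6}$$

No bound on the size of the candidate sets has been used, which is why correlation decay is unnecessary.

**Conclusion.** Given the stages, $\widehat\phi$ is an average of $m$ independent copies of $W(\omega)$, each bounded by $B$. Combining this with (B.3) and (B.6), and then using (B.1), gives

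$$\mathbb E|\widehat\phi-\bar\phi(G)|\le\frac B{\sqrt m}+2qLB\Big(d^{-\kappa}+\frac{\sqrt\pi}p\Big)=O(d^{-\kappa/8}).$$

Since $c\le\kappa/16$ and $\mathbb P(\mathcal E)\ge1-1/d$, Markov's inequality completes the proof. ∎

## C Proof of Corollary 3.2

We build a rule that runs the tester on a uniformly relabeled copy of $G$, with randomly ordered adjacency lists, and generates the relabeling as it goes. When the tester names an unassigned label, the rule assigns to it the next unused vertex among $v_1,\dots,v_q$. New vertices appearing in answers receive uniform unused labels.

The rule returns the indicator that the tester accepts. It returns $0$ if a newly used starting vertex has been met before, if the answers are inconsistent, or if the time bound is exceeded. With correct answers only the first exception can occur, and it has probability $O(q^2s/d)$.

Thus $\bar\phi(G)\ge2/3-o(1)$ if $G$ has the property, and $\bar\phi(G)\le1/3+o(1)$ if $G$ is $\epsilon$-far from it. Apply Theorem 3.1 and compare $\widehat\phi$ with $1/2$. ∎

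## D Proof of Theorem 3.3

**Upper bound.** We use the counting argument of [12]. A graph with $k$ components can be made connected by at most $2k$ edge changes without exceeding degree $s$. Indeed, delete a cycle edge in each component that is not a tree. Every component then has room for two new edge ends, and the components can be joined in a path.

Under $H_0$, there are therefore at least $\epsilon sd/4$ components. Put $q=\lceil8/(\epsilon s)\rceil\le9/(\epsilon s)$. At most $d/q\le\epsilon sd/8$ components have more than $q$ vertices.

Let the rule run a breadth-first search from a uniform vertex and report whether its component has at most $q$ vertices. This takes $q$ queries, repeating a query if the search ends early. Then $\bar\phi\ge\epsilon s/8$ under $H_0$, and $\bar\phi=0$ under $H_1$. Reject $H_0$ when $\widehat\phi<\epsilon s/16$. For large $C_2$ we have $q\le c\log d$, and for large $d$ we have $d^{-c}<\epsilon s/16$. Theorem 3.1 gives (i).

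**Lower bound.** Let $N=d/2$ and $k=\lfloor1/(2s\epsilon)\rfloor$. Then $3\le k\le N/4$ and $1/k\le3s\epsilon$. As in [16], we compare long and short cycles. Let $H$ be a cycle of length $N$. Let $H'$ be a disjoint union of $\lfloor N/k\rfloor$ cycles, each of length at least $k$, on $N$ vertices in total.

In both graphs, the connected induced subgraphs on $t<k$ vertices are paths, and there are exactly $N$ of them. The graph $H^{(2)}$ is connected. Making $H'^{(2)}$ connected takes at least $\lfloor N/k\rfloor-1\ge N/(2k)$ new edges, so its distance from connectivity is at least $1/(2sk)\ge\epsilon$.

By Lemmas A.2 and A.3, the problem requires more than $\gamma_2N^{1-1/k}\ge(\gamma_2/2)\,d^{1-3s\epsilon}$ columns. ∎

## E Proof of Theorem 3.4

We use the following result of Lubotzky, Phillips and Sarnak [19]. For each prime $\ell\equiv1\pmod4$, there are $(\ell+1)$-regular graphs $F$ with arbitrarily many vertices, girth at least $\frac23\log_\ell|V(F)|$, and all adjacency eigenvalues at least $-2\sqrt\ell$.

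Fix such a prime with $r=\ell+1\ge16K^2$, and put $s=r^2$ and $\beta=1/(2r^2)$. Let $H$ be the bipartite double cover of $F$, and let $H'$ be two disjoint copies of $F$. Both are $r$-regular graphs on $N=2|V(F)|$ vertices, and their girth is at least the girth $k$ of $F$.

Their connected induced subgraphs with fewer than $k$ vertices are exactly their subtrees of those sizes. Every locally injective homomorphism from such a tree is injective, so the number of copies of each tree depends only on $N$ and $r$. Moreover, $N^{1/k}$ is bounded. By Lemmas A.2 and A.3, distinguishing the two models requires more than $c_Kd$ columns, where $d=rN$.

It remains to check the hypotheses. The graph $H^{(r)}$ is bipartite. The graph $H'^{(r)}$ is $s$-regular, and its adjacency matrix $\mathbf A=\mathbf A_{H'}\otimes\mathbf 1\mathbf 1^\top$ has least eigenvalue at least $-2r^{3/2}\ge-s/(2K)$. For any partition $V_1,\dots,V_K$ of its vertices, twice the number of edges inside the parts is

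$$\sum_{a=1}^K\mathbf 1_{V_a}^\top\mathbf A\mathbf 1_{V_a}\ge\sum_{a=1}^K\Big(\frac{s|V_a|^2}d-\frac{s|V_a|}{2K}\Big)\ge\frac{sd}{2K}.$$

Hence $H'^{(r)}$ is $1/(2K)$-far from $K$-colorable. ∎

## F Proof of Theorem 3.5

**Matching moments.** For an integer $M\ge3$, choose $w_1,\dots,w_{k+1}$ so that the signed measure

$$\sigma=\delta_0-2\delta_1+\delta_2+\sum_{l=1}^{k+1}w_l\delta_{lM}$$

annihilates all polynomials of degree at most $k$. The conditions are $\sum_lw_l=0$ and $\sum_lw_ll^t=-(2^t-2)M^{-t}$ for $1\le t\le k$. This Vandermonde system has a rational solution with $w_l=O_k(M^{-2})$. Fix $M$ so large that $\sum_l|w_l|(1+lM)\le1$, and let $D=(k+1)M$. Write $\sigma^+$ and $\sigma^-$ for the positive and negative parts of $\sigma$.

Define colored graphs $H^+$ and $H^-$ as disjoint unions of cliques. For each $J\subseteq[D]$, the graph $H^\pm$ contains $h\,\sigma^\pm(|J|)/\binom D{|J|}$ cliques whose vertices are colored bijectively by $\{0\}\cup J$. Here $h$ is any large integer that makes these numbers integral.

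Both graphs have $N=h\sum_j\sigma^\pm(j)(1+j)\le5h$ vertices. For $J_0\subseteq[D]$ with $|J_0|\le k$, the number of cliques containing all colors of $J_0$ is

$$h\sum_j\sigma^\pm(j)\binom j{|J_0|}\Big/\binom D{|J_0|},$$

which is the same for both signs. Thus the counts of connected colored subgraphs with at most $k$ vertices agree. The graph $H^+$ has $h$ isolated vertices of color $0$, and $H^-$ has none.

**Gaussian models.** Attach jointly Gaussian standard normal variables $U_v$ to the vertices. Different cliques are independent. Within a clique, the variables of colors $a$ and $a'$ have correlation $2^{-|a-a'|}$.

Each clique is then a Markov chain in the order of its colors, with edge strengths at least $\beta:=2^{-D}$. Its covariance is a principal submatrix of that of an autoregressive process with parameter $1/2$, so its eigenvalues lie in $[1/3,3]$. The blocks consisting of the color of $v$ and the samples of $U_v$ satisfy the assumptions of Lemma A.2.

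Label the vertices uniformly at random by $\mathbb Z/N\mathbb Z$. Let $a_v$ be the indicator that $v$ has a nonzero color. With new independent standard normal variables $Z_v$ and $e_v$, put

$$Z'_v=Z_v+Z_{v+1}+a_vU_v+e_v.$$

The model is $(U,Z,Z')$, of dimension $d=3N$. Its graph consists of the chain edges together with a clique on $\{Z_v,Z_{v+1},Z_v'\}$ for each $v$, enlarged by $U_v$ when $a_v=1$. Each new edge comes from exactly one such clique and has strength $1$. The maximal degree is at most $6$.

The linear map $(U,Z,e)\mapsto(U,Z,Z')$ and its inverse have norm at most $1+\sqrt6<4$. The eigenvalues of $\Sigma$ therefore lie in $[1/48,48]$, and the model belongs to $\mathcal M_{\rm G}(6,\beta,48)$.

**Conclusion.** The graph built from $H^-$ is connected. The graph built from $H^+$ has $h\ge d/15$ isolated vertices and one further component, so its distance from connectivity is at least $2h/(6d)\ge1/45$.

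Any column of the model can be simulated by opening at most one block, since $Z$ and $e$ can be generated independently. By Lemma A.2, the problem requires more than $\gamma_DN^{1-1/(k+1)}$ columns. This exceeds $d^{1-1/k}$ for all large admissible $h$. ∎
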